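\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\tm}{\theta_{max}}
\newcommand{\tp}{\theta_{max}^{\prime}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Finite Gain and Bursting in Adaptive Control of\\ Scalar Plants with Unmodeled Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when projection-based adaptive control of a disturbance-free scalar plant has finite asymptotic gain from command to tracking error. The unmodeled dynamics are stable, have unit DC gain and cause no cancellation, and the lowest feedback gain allowed by the projection is stabilizing. The asymptotic gain is finite if and only if the supremum of an explicit function of frequency lies below the first nonstabilizing feedback gain. If stability is lost there by a simple transversal crossing, the worst asymptotic error for commands of size $\rho$ and adaptation rate $\gamma$ is of order $\rho$ below this threshold, $\rho+\gamma^{-1/4}\rho^{1/2}$ at it, and $\rho+\gamma^{-1/2}$ above it. In the last case, commands that tend to zero cause endless bursts of fixed size. The Rohrs example with one adapted gain has finite asymptotic gain, and loses it when two arbitrarily fast poles are added.
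\end{abstract}

\section{Introduction}
Parameter projection is a standard remedy \cite{Naik} for the instability found by Rohrs et al.\ \cite{Rohrs}. For a scalar plant with unmodeled dynamics, Hussain, Matsutani, Annaswamy and Lavretsky \cite{HMAL} showed that projection alone gives global boundedness for every bounded command, provided the lowest admissible feedback gain is stabilizing. Higher-order plants with an input delay are treated in \cite{Delay}. The error bound in \cite{HMAL} does not tend to zero with the command, and its proof allows the trajectory to leave and reenter the projection boundary without end. We ask whether a very small command, with no disturbance present, can really keep producing large errors.

Such errors are known as bursts \cite{Anderson,Espana}. Tsakalis \cite{Tsakalis} obtained worst-case lower bounds for them, using perturbations that act in the absence of excitation. Here the only input is the command, which the reference model also receives. The drift caused by a given periodic or stationary command has been analyzed under slow adaptation, by averaging and related methods \cite{Astrom,KRP,Fu,Pomet}. The tuned gain used below comes from that work. Bounds with no residual constant, in the terminology of \cite{KK}, are known for discrete-time controllers built on the original projection estimator, and they survive sufficiently small unmodeled dynamics \cite{Shahab}. We know of no necessary and sufficient condition for such a bound under the continuous-time gradient law.

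This paper gives one for the controller of \cite{HMAL}, assuming unit DC gain and no cancellation in the unmodeled dynamics. It covers all adaptation rates, initial conditions and bounded commands, and requires neither excitation nor smallness of the unmodeled dynamics. The main step shows that the supremum of the tuned gain is a ceiling for the actual adaptive parameter, up to a term quadratic in the command. Stability of the loop is not used in that step.

\section{The Problem Statement: Scalar Plant}
As in \cite{HMAL}, the plant, unmodeled dynamics, reference model and control input are
\begin{equation}\label{eq:sys}
\dot x_p=a_px_p+c_\eta^Tx_\eta,\qquad \dot x_\eta=A_\eta x_\eta+b_\eta u,\qquad
\dot x_m=a_mx_m+r,\qquad u=\theta x_p+r .
\end{equation}
Here $A_\eta\in\mathbb R^{n\times n}$ is Hurwitz, $G_\eta(s)=c_\eta^T(sI-A_\eta)^{-1}b_\eta$, $a_m<0$, and the command $r$ is bounded and piecewise continuous. Put $e=x_p-x_m$, $q=-x_pe$ and $q^\pm=\max\{\pm q,0\}$. The projection law of \cite{HMAL} can be written as
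\begin{equation}\label{eq:law}
\dot\theta=\gamma\left[\phi(\theta)q^+-\phi(-\theta)q^-\right],\qquad
\phi(\theta)=\begin{cases}1,&\theta\le\tp,\\[1mm]
\dfrac{\tm^2-\theta^2}{\tm^2-(\tp)^2},&\theta>\tp,\end{cases}
\end{equation}
with $\gamma>0$ and $\tm>\tp>|a_p|+|a_m|$. We always take $\theta(0)$ in the invariant interval $[-\tm,\tm]$. Solutions are then unique and exist for all $t\ge0$.

We use the notation
\[
y=x_p,\quad x=(x_p,x_\eta),\quad z=(x,x_m),\quad \beta=-a_m,\quad \theta^\star=a_m-a_p .
\]
Write $\dot x=Ax+\bar bu$, $y=\bar c^Tx$ and $A_\theta=A+\theta\bar b\bar c^T$. The transfer function from $u$ to $y$ is $P(s)=G_\eta(s)/(s-a_p)$. The following assumptions hold throughout.
\begin{enumerate}[label=(A-\roman*),leftmargin=*]
\item $A_{-\tm}$ is Hurwitz.
\item $G_\eta(0)=1$, and $(A,\bar b,\bar c)$ is controllable and observable.
\end{enumerate}
Assumption (A-i) is the stability condition of \cite{HMAL} for the given $a_p$. The problem is to find the size of
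\begin{equation}
\Gamma_\gamma(\rho)=\sup\ \limsup_{t\to\infty}|e(t)|,
\end{equation}
where the supremum runs over all initial conditions and all commands with $\|r\|_\infty\le\rho$.

Multiplying $z$ and $r$ by $\sqrt\gamma$ reduces the system to $\gamma=1$, so $\Gamma_\gamma(\rho)=\gamma^{-1/2}\Gamma_1(\gamma^{1/2}\rho)$. \emph{We set $\gamma=1$ in the estimates below and in all lemmas, propositions and proofs.} The letters $c,C$ denote positive constants that may change from line to line. They depend on the system and on choices already fixed, but not on the solution or on any parameter being taken small or large.

Let $w=\theta+\tm$. Since $q\le x_m^2/4$ and $q\le(x_m^2-y^2)/2$, and since concavity gives $\phi(-\theta)\ge w/(2\tm)$, we have
\begin{gather}
|\dot\theta|\le|q|,\qquad \dot\theta\le\tfrac14x_m^2,\qquad
\dot\theta\le\tfrac34x_m^2-\frac{wy^2}{4\tm},\label{eq:all}\\
\dot\theta\le q\le\tfrac12(x_m^2-y^2)\ \text{ if }\theta\ge-\tp,\qquad
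\dot\theta\ge q\ \text{ if }\theta\le\tp.\label{eq:side}
\end{gather}
Observability and $|u|\le\tm|y|+|r|$ give, on every time interval $I$ of length one,
\begin{equation}\label{eq:obs}
\max_I|x|^2\le C\Big(\int_Iy^2\,dt+\sup_Ir^2\Big).
\end{equation}

The first lemma is a version of the boundedness theorem of \cite{HMAL}. A solution with $r=0$ is called \emph{unforced}.

\begin{lem}\label{lem:bdd}
Every solution satisfies $\limsup|z|\le C(1+\limsup|r|)$. If $z(0)=0$, then $\|z\|_\infty\le C(1+\|r\|_\infty)$. Along an unforced solution, $z\to0$, the total upward variation of $\theta$ is at most $x_m(0)^2/(8\beta)$, and $\theta$ has a limit $\theta_\infty$.
\end{lem}
\begin{proof}
Integrating the last inequality in \eqref{eq:all} gives $\int_I(wy)^2\le C(1+\int_Ix_m^2)$ on every interval $I$. Also
\begin{equation}\label{eq:low}
\dot x=A_{-\tm}x+\bar b(wy+r).
\end{equation}
The two bounds follow from (A-i), by splitting the convolution integral into unit intervals. If $r=0$, then $x_m=x_m(0)\ee^{-\beta t}$, so $wy\in L^2$ and $x\to0$. The claims about $\theta$ follow from $\dot\theta\le x_m^2/4$.
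\end{proof}

\section{The Critical Gain and the Tuned Gain}
\begin{defn}
The \emph{critical gain} $\theta_c$ is the smallest $\theta>-\tm$ for which $A_\theta$ is not Hurwitz. The crossing is \emph{regular} if each eigenvalue $\lambda_i$ of $A_{\theta_c}$ on the imaginary axis is simple and satisfies $d\re\lambda_i/d\theta>0$ at $\theta_c$.
\end{defn}
Since $G_\eta(0)=1$, the matrix $A_{-a_p}$ is singular. Hence $\theta_c\le-a_p<\tp$.

\begin{defn}
For $\omega\ge0$ with $G_\eta(j\omega)\ne0$, the \emph{tuned gain} is
\begin{equation}\label{eq:Theta}
\Theta(\omega)=\theta^\star+\frac1\beta\left[(\omega^2-a_p\beta)\Big(\re\frac1{G_\eta(j\omega)}-1\Big)+\theta^\star\omega\im\frac1{G_\eta(j\omega)}\right].
\end{equation}
Its supremum, which may be infinite, is denoted by $\bar\Theta$.
\end{defn}
Note that $\bar\Theta\ge\Theta(0)=\theta^\star>-\tp$. A direct calculation gives, for real $\theta$,
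\begin{equation}\label{eq:drift}
\re\frac{P(j\omega)^{-1}-\theta}{\beta+j\omega}-1=\frac{\beta\,(\Theta(\omega)-\theta)}{\beta^2+\omega^2}.
\end{equation}
Thus, in sinusoidal steady state with $\theta$ frozen, the mean of $q$ has the sign of $\Theta(\omega)-\theta$.

As an example, take the class considered in \cite{HMAL},
\begin{equation}\label{eq:second}
G_\eta(s)=\frac{\omega_n^2}{s^2+2\zeta\omega_ns+\omega_n^2}.
\end{equation}
The characteristic polynomial of $A_\theta$ is $s^3+a_1s^2+a_2s-\omega_n^2(a_p+\theta)$, with $a_1=2\zeta\omega_n-a_p$ and $a_2=\omega_n^2-2\zeta\omega_na_p$. It is Hurwitz exactly when $a_1>0$ and $0<-\omega_n^2(a_p+\theta)<a_1a_2$. Under (A-i), therefore, $\theta_c=-a_p=\theta^\star+\beta$ and the crossing is regular. From \eqref{eq:Theta},
\begin{equation}\label{eq:Theta2}
\Theta(\omega)=\theta^\star+\frac{(2\zeta\omega_n\theta^\star+a_p\beta)\omega^2-\omega^4}{\beta\omega_n^2}.
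\end{equation}
Maximizing over $\omega^2$ gives
\begin{equation}\label{eq:test}
\bar\Theta<\theta_c\iff 2\zeta\omega_n\theta^\star+a_p\beta<2\omega_n\beta,
\end{equation}
with equality on one side exactly when it holds on the other.

We need two kinds of quadratic forms. The first is a variant of the usual Lyapunov function for slowly varying systems \cite{IS}.

\begin{lem}\label{lem:U}
Let $J=[-\tm,\vartheta]$, where either $\vartheta<\theta_c$, or the crossing is regular and $\vartheta-\theta_c>0$ is small enough. There is a function $U(x,\theta)$ with $c|x|\le U\le C|x|$ such that, at almost every time when $\theta\in J$,
\begin{equation}\label{eq:U}
\dot U\le\big(\sigma(\theta)+Cx_m^2\big)U+C|r|,\qquad
\sigma(\theta)=C(\theta-\theta_c)^+-c(\theta_c-\theta)^+.
\end{equation}
If the crossing is regular, then also $\|\ee^{A_\theta t}\|\le C$ for $t\ge0$ and $\theta\in[-\tm,\theta_c]$.
\end{lem}
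\begin{proof}
We first find a smooth family $S(\theta)>0$ on $J$ with $A_\theta^TS+SA_\theta\le2\sigma(\theta)S$. On compact subsets of $[-\tm,\theta_c)$, the Lyapunov equation provides one. Near a regular crossing take
\[
x^TS(\theta)x=\sum_i|l_i(\theta)x|^2+\int_0^\infty|\ee^{A_\theta t}\Pi_s(\theta)x|^2dt,
\]
where the $l_i$ are left eigenvectors for the crossing eigenvalues and $\Pi_s$ is the spectral projection for the others. The inequality is linear in $S$, so a partition of unity joins the two families. This also proves the last assertion.

Choose $k$ with $-2kS\le dS/d\theta\le2kS$, and put $U=\ee^{k\theta}(x^TSx)^{1/2}$. Then $\dot U\le(\sigma+k\dot\theta+k|\dot\theta|)U+C|r|$, and $\dot\theta+|\dot\theta|\le x_m^2/2$ by \eqref{eq:all}.
\end{proof}

For the second kind, let a matrix $H$ have no imaginary eigenvalue. The Lyapunov equations on its unstable and stable subspaces give a symmetric $R=R_u-R_s$ with $H^TR+RH>0$. Here $x^TR_ux$ and $x^TR_sx$ are positive definite forms in the unstable and stable components of $x$, and each may be multiplied by any positive constant. We call $R$ a \emph{dichotomy form} for $H$. The inequality persists under small changes of $H$.

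\section{Main Result}
We write $f\asymp g$ if $cg\le f\le Cg$ for all $\rho,\gamma>0$. For $\delta\ge0$ let
\[
\K_\delta=\{(z,\theta):\ |z|\le\delta,\ -\tm\le\theta\le\theta_c+\delta\}.
\]

\begin{thm}\label{thm:gain}
Consider \eqref{eq:sys}--\eqref{eq:law} under (A-i) and (A-ii).
\begin{enumerate}[label=(\roman*)]
\item If $\bar\Theta<\theta_c$, there is a constant $K$, independent of $\gamma$, such that every solution satisfies
\[
\limsup_{t\to\infty}|z(t)|\le K\limsup_{t\to\infty}|r(t)|.
\]
If also $z(0)=0$ and $\theta(0)\le\bar\Theta$, then $\|z\|_\infty\le K\|r\|_\infty$.
\item If $\bar\Theta\ge\theta_c$, then $\Gamma_\gamma(\rho)/\rho\to\infty$ as $\rho\to0$, for every $\gamma$.
\item If the crossing is regular, then
\[
\Gamma_\gamma(\rho)\asymp\begin{cases}
\rho,&\bar\Theta<\theta_c,\\
\rho+\gamma^{-1/4}\rho^{1/2},&\bar\Theta=\theta_c,\\
\rho+\gamma^{-1/2},&\bar\Theta>\theta_c.
\end{cases}
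\]
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:burst}
Assume (A-i), (A-ii), a regular crossing, and $\bar\Theta>\theta_c$. There is $h>0$ such that the following hold for all $\gamma,\rho>0$.
\begin{enumerate}[label=(\roman*)]
\item For every initial state with $x_m(0)=0$ and $\theta(0)\le\theta_c$, some command with $\|r\|_\infty\le\rho$ and $r(t)\to0$ gives $\limsup|e|\ge h/\sqrt\gamma$.
\item If $\theta_c>-\tp$, there is one periodic command with $\|r\|_\infty\le\rho$, and a $\delta>0$, such that every solution starting in $\K_\delta$ has $\limsup|e|\ge h/\sqrt\gamma$.
\end{enumerate}
\end{thm}

Making the unmodeled dynamics faster need not make the bursts smaller.

\begin{cor}\label{cor:circle}
Let $G_\eta(s)=G(\mu s)$ be minimally realized, where $G$ is stable and strictly proper with $G(0)=1$. Suppose that $|G(j\omega_0)-\frac12|<\frac12$ for some $\omega_0>0$, and let $0<h<\tp+a_p$. For all sufficiently small $\mu>0$, the hypotheses of both parts of Theorem~\ref{thm:burst} hold, and part (i) holds with this $h$.
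\end{cor}

The proof has four phases.
\begin{enumerate}[label=(\Roman*)]
\item \emph{The ceiling}: a command of size $\rho$ cannot raise $\theta$ more than $C\rho^2$ above $\max\{\theta(t_0),\bar\Theta\}$.
\item \emph{Below the ceiling}: this and Lemma~\ref{lem:U} give the upper bounds.
\item \emph{Climbing and bursting}: arbitrarily small commands raise $\theta$ to any level below $\min\{\bar\Theta,\tp\}$, which gives the lower bounds.
\item \emph{Periodic return}: a growing tone followed by a pause repeats the bursts.
\end{enumerate}

\subsection{Phase I: The Ceiling}
\begin{prop}\label{prop:ceil}
Let $\bar\Theta<\infty$ and $\rho>0$. If $|r|,|x_m|\le\rho$ for $t\ge t_0$, then
\[
\theta(t)\le\max\{\theta(t_0),\bar\Theta\}+C\rho^2,\qquad t\ge t_0 .
\]
\end{prop}
\begin{proof}
We will choose $L\ge1$ and then $M>0$. The constants $C$ in this proof depend on neither. Put $\vartheta=\max\{\theta(t_0),\bar\Theta+M\rho^2\}$, and suppose that $\theta$ reaches $\vartheta+L\rho^2$. Then on some interval $[t_1,t_2]$ it goes from $\vartheta$ to $\vartheta+L\rho^2$ while staying between these values. By \eqref{eq:all}, $t_2-t_1\ge4$.

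The first part of \eqref{eq:side} applies on $[t_1,t_2]$. It gives $\int_Iy^2\le(1+2L)\rho^2$ on each unit subinterval $I$. On the first and last unit subintervals the net change of $\theta$ is nonnegative, so there $\int_Iy^2\le\rho^2$. By \eqref{eq:obs} and \eqref{eq:all},
\begin{equation}\label{eq:apriori}
|x|\le C\sqrt L\rho,\quad|\dot\theta|\le CL\rho^2\ \text{ on }[t_1,t_2],\qquad |x(t_1)|+|x(t_2)|\le C\rho.
\end{equation}

By controllability, the restriction of $(u,x)$ to $[t_1,t_2]$ extends to a solution of $\dot x=Ax+\bar bu$ on $\mathbb R$ that vanishes outside $[t_1-1,t_2+1]$ and is bounded by $C\rho$ on the two added intervals. Extend $\theta$ by its endpoint values. Using these extensions, define
\[
\tilde x_m(t)=\int_{-\infty}^t\ee^{-\beta(t-\tau)}(u-\theta y)(\tau)\,d\tau,\qquad
p(t)=\int_t^\infty\ee^{-\beta(\tau-t)}y(\tau)\,d\tau.
\]
Then $|\tilde x_m|\le C\rho$ everywhere, and $|\tilde x_m-x_m|\le C\rho\,\ee^{-\beta(t-t_1)}$ on $[t_1,t_2]$. Hence
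\begin{equation}\label{eq:rise}
L\rho^2\le\int_{t_1}^{t_2}y(x_m-y)\,dt\le\int_{\mathbb R}y(\tilde x_m-y)\,dt+C\sqrt L\rho^2 .
\end{equation}

Fubini's theorem gives $\int y\tilde x_m=\int p(u-\theta y)$. Also $y=\beta p-\dot p$, so the Fourier transforms satisfy $\hat y=(\beta-j\omega)\hat p=P(j\omega)\hat u$ almost everywhere. Parseval's identity and \eqref{eq:drift} with $\theta=0$ give
\[
\int_{\mathbb R}(pu-y^2)\,dt=\frac\beta{2\pi}\int_{\mathbb R}\Theta(|\omega|)\,|\hat p|^2d\omega\le\beta\bar\Theta\int_{\mathbb R}p^2dt .
\]
An integration by parts, in the manner of the Popov criterion, gives $\int\theta py=\int(\beta\theta+\frac12\dot\theta)p^2$. Therefore
\begin{equation}\label{eq:key}
\int_{\mathbb R}y(\tilde x_m-y)\,dt\le-\int_{\mathbb R}\Big[\beta(\theta-\bar\Theta)+\tfrac12\dot\theta\Big]p^2dt .
\end{equation}
By \eqref{eq:apriori}, the bracket is at least $(\beta M-CL)\rho^2$. Choose $L$ so that $L>C\sqrt L$ in \eqref{eq:rise}, and then $M$ so that the bracket is nonnegative. Now \eqref{eq:rise} and \eqref{eq:key} contradict each other.
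\end{proof}

\subsection{Phase II: Below the Ceiling}
The next proposition handles the case in which the damping in \eqref{eq:U} vanishes at the ceiling.

\begin{prop}\label{prop:crit}
Let the crossing be regular and let $\delta>0$ be small. If $\theta\le\theta_c+\delta$ and $|r|,|x_m|\le\delta^2$ for $t\ge t_0$, then
\[
\sup_{t\ge t_0}|x|\le C(|x(t_0)|+\delta),\qquad\limsup_{t\to\infty}|x|\le C\delta .
\]
\end{prop}
\begin{proof}
Consider a time interval, starting at $t_1\ge t_0$, on which $U\ge\delta$. There \eqref{eq:U} gives $\dot U\le C\delta U$. For a suitable constant $\Lambda\ge1$, it also gives $\dot U\le-\delta U$ whenever $\theta\le\theta_c-\Lambda\delta$.

By \eqref{eq:obs}, $\int y^2\ge c\delta^2$ on each unit subinterval. If $\theta\ge\theta_c-2\Lambda\delta$ throughout that subinterval, then $w\ge c$, and \eqref{eq:all} shows that $\theta$ falls by at least $c\delta^2$. In every case $\dot\theta\le\delta^4$. Thus
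\[
\theta(t+1)\le\max\{\theta(t)-c\delta^2,\ \theta_c-2\Lambda\delta+\delta^4\}.
\]
It follows that $\theta\le\theta_c-\Lambda\delta$ from time $t_1+C/\delta$ to the end of the interval. Before that time $U$ grows by at most a constant factor. Hence $U(t)\le CU(t_1)\ee^{-\delta(t-t_1)}$ on the whole interval.

Each maximal interval of this kind is therefore finite, and it begins with $U=\delta$ unless it begins at $t_0$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gain}(i) and of the upper bounds in (iii)]
Lemma~\ref{lem:bdd} gives the bound for $\bar\Theta>\theta_c$, so let $\bar\Theta\le\theta_c$. Take $\rho>\max\{1,1/\beta\}\limsup|r|$, so that eventually $|r|,|x_m|\le\rho$. By Lemma~\ref{lem:bdd}, only small $\rho$ need be considered.

Suppose first that $\liminf\theta>\bar\Theta$. Proposition~\ref{prop:ceil} gives $\limsup\theta-\liminf\theta\le C\rho^2$. Then \eqref{eq:side} gives $\limsup\int_t^{t+1}y^2\le C\rho^2$, and \eqref{eq:obs} gives $\limsup|x|\le C\rho$.

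Otherwise Proposition~\ref{prop:ceil} gives $\theta\le\bar\Theta+C\rho^2$ eventually. If $\bar\Theta<\theta_c$, apply Lemma~\ref{lem:U} with $\vartheta=(\bar\Theta+\theta_c)/2$. For small $\rho$ it yields $\dot U\le-cU+C\rho$, so $\limsup|x|\le C\rho$. If $z(0)=0$ and $\theta(0)\le\bar\Theta$, the same inequality holds from $t=0$ with $\rho=\max\{1,1/\beta\}\|r\|_\infty$. This proves (i).

If $\bar\Theta=\theta_c$ and the crossing is regular, apply Proposition~\ref{prop:crit} with $\delta=\sqrt\rho$.
\end{proof}

\subsection{Phase III: Climbing and Bursting}
Any solution $(u,x)$ of $\dot x=Ax+\bar bu$ can be produced by a command. To obtain it, substitute $r=u-\theta y$ in the equations for $x_m$ and $\theta$, solve them, and use the resulting function $r(t)$.

\begin{prop}\label{prop:climb}
Let $\vartheta<\min\{\bar\Theta,\tp\}$, $x^\sharp\in\mathbb R^{n+1}$ and $\delta>0$. Start from any state whose unforced solution has $\theta_\infty<\vartheta$. Then some command with $|r|\le\delta$ leads in finite time to a state with
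\[
x=\epsilon x^\sharp\ \text{ for some }\epsilon\in(0,\delta],\qquad|x_m|\le\delta,\qquad|\theta-\vartheta|\le\delta .
\]
\end{prop}
\begin{proof}
Fix $\omega>0$ with $\Theta(\omega)>\vartheta$, and let $\epsilon$ be small. Keep $r=0$ until $|z|\le\epsilon$ and $\theta\le(\theta_\infty+\vartheta)/2$. In unit time, steer $x$ with an input of size $O(\epsilon)$ onto the periodic solution with
\[
y=\epsilon\cos\omega t,\qquad u=\epsilon\re\big(\ee^{j\omega t}/P(j\omega)\big),
\]
and follow that solution from $t=0$. Throughout, $z$ and $r$ are $O(\epsilon)$ and $\dot\theta=O(\epsilon^2)$. The equation $\dot x_m+\beta x_m=u-\theta y$ then gives
\[
x_m=\epsilon\re\left[\frac{P(j\omega)^{-1}-\theta(t)}{\beta+j\omega}\ee^{j\omega t}\right]+O(\epsilon^3+\epsilon\ee^{-\beta t}).
\]
By \eqref{eq:drift} and \eqref{eq:side}, as long as $\theta\le\vartheta$, each period raises $\theta$ by at least $c\epsilon^2-C\epsilon^4-C\epsilon^2\ee^{-\beta t}$. So $\theta$ reaches $\vartheta$. Finally, steer $x$ to $\epsilon x^\sharp$ in unit time, which changes $\theta$ by $O(\epsilon^2)$.
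\end{proof}

The next proposition shows that an unforced solution cannot lose gain without a burst.

\begin{prop}\label{prop:loss}
For each $\Delta>0$ there is $h>0$ with the following property. Suppose that $r=0$ on $[t_1,t_2]$, $t_2-t_1\ge1$, $|x_m(t_1)|\le h$ and $\theta(t_2)\le\theta(t_1)-\Delta$. Then $\max_{[t_1,t_2]}|e|\ge h$.
\end{prop}
\begin{proof}
If $j\omega$ is an eigenvalue of $A_\theta$, then $1/P(j\omega)=\theta$ is real. This happens for only finitely many $\omega$. Otherwise $P(s)=P(-s)$, and the nonzero, stable, strictly proper function $P/(1+\tm P)$ would be even, which is impossible. Hence $A_\theta$ has a dichotomy form for all but finitely many $\theta$.

Divide $[-\tm,\tm]$ into finitely many pieces of length at most $\Delta/2$. In each piece choose a closed interval $J_i$ of positive length and a symmetric $R_i$ with $A_\theta^TR_i+R_iA_\theta\ge I$ on $J_i$. During some time interval $I'\subset[t_1,t_2]$, $\theta$ traverses one of the $J_i$ while staying in it. There $\frac d{dt}x^TR_ix\ge|x|^2$. With \eqref{eq:all} and \eqref{eq:obs}, this gives
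\[
\min_i|J_i|\le C\int_{I'}(y^2+x_m^2)\,dt\le C\Big(\max_{I'}|x|^2+x_m(t_1)^2\Big)\le C\Big(\max_{[t_1,t_2]}e^2+x_m(t_1)^2\Big).
\]
Choose $h$ with $2Ch^2\le\min_i|J_i|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:burst}(i)]
Choose $\vartheta\in(\theta_c,\min\{\bar\Theta,\tp\})$ so close to $\theta_c$ that $A_\vartheta$ has an unstable eigenvalue and no imaginary one. Take a dichotomy form $R$ that is valid for $|\theta-\vartheta|\le2\Delta$, and a vector $x^\sharp$ on which it is positive.

The initial state has $\theta_\infty\le\theta_c$. Apply Proposition~\ref{prop:climb} with small $\delta$, and then set $r=0$. While $|\theta-\vartheta|\le2\Delta$, the quantity $x^TRx$ is positive and increasing. Since $x\to0$, the parameter must leave that interval. Its upward variation is $O(\delta^2)$, so it leaves downward, loses at least $\Delta$, and has $\theta_\infty<\vartheta$. By Proposition~\ref{prop:loss}, $|e|$ reaches a level $h$ independent of $\delta$.

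Repeat this cycle with tolerances $\delta_k\le\rho$ tending to zero, letting each cycle last at least unit time.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gain}(ii) and of the lower bounds in (iii)]
We first show that $\Gamma_1(\rho)\ge c\rho$ in all cases. Take $r=\rho\cos\omega t$ and let $\bar e=\limsup|e|$. Write $[f]=\limsup_{T\to\infty}|T^{-1}\int_0^Tf\ee^{-j\omega t}dt|$. The state is bounded and $P$ has relative degree at least two, so \eqref{eq:low} gives $[y]\le C\omega^{-2}[wy+r]$. Hence
\[
\frac\rho{2|\beta+j\omega|}=[x_m]\le\bar e+C\omega^{-2}(\rho+\bar e).
\]
A fixed large $\omega$ gives $\bar e\ge c\rho$. Together with Theorem~\ref{thm:burst}(i), this proves the first and third lower bounds.

It remains to show that $\bar\Theta\ge\theta_c$ implies $\Gamma_1(\rho)\ge c\sqrt\rho$ for small $\rho$. Regularity is not needed. Write $P=N/D$ with $D(s)=\det(sI-A)$, and let $j\omega_c$ be an imaginary root of $D-\theta_cN$. By minimality $N(j\omega_c)\ne0$. Fix a nonzero smooth function $\chi$ supported in $(0,1)$. For small $\alpha>0$ put
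\[
\xi(t)=\alpha\chi(\alpha t)\cos\omega_ct,\qquad u=D(d/dt)\xi,\qquad y=N(d/dt)\xi .
\]
In controller canonical form, this is a plant trajectory on $[0,1/\alpha]$ with $x=0$ at both ends. It satisfies
\[
y=\alpha\chi(\alpha t)\re\big(N(j\omega_c)\ee^{j\omega_ct}\big)+O(\alpha^2),\qquad u-\theta_cy=O(\alpha^2).
\]

Start at rest with $\theta=-\tm$. Apply Proposition~\ref{prop:climb} with $\vartheta=\theta_c-\alpha^2$, $x^\sharp=0$ and $\delta=\alpha^2$, and then follow this trajectory. Along it $r$ and $z$ are $O(\alpha)$, so $\dot\theta=O(\alpha^2)$ and $\theta-\theta_c=O(\alpha)$. This improves the estimates to
\[
r=(u-\theta_cy)+(\theta_c-\theta)y=O(\alpha^2),\qquad x_m=O(\alpha^2).
\]
Thus $\max|e|\ge c\alpha$. Since $\int y^2\ge c\alpha$, \eqref{eq:all} shows that the trajectory ends with $\theta\le\theta_c-c\alpha<\vartheta$ and $x=0$. The cycle can therefore be repeated forever, and $\Gamma_1(C\alpha^2)\ge c\alpha$.
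\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:circle}]
Constants in this proof are independent of $\mu$. Take $A_\eta=A_G/\mu$ and $b_\eta=b_G/\mu$, where $(A_G,b_G,c_\eta)$ is a minimal realization of $G$. Uniformly in $|\theta|\le\tm$, $n$ eigenvalues of $\mu A_\theta$ tend to those of $A_G$, and one tends to zero. The corresponding eigenvalue of $A_\theta$ is real and simple. It solves $s=a_p+\theta G(\mu s)$, so it equals $(a_p+\theta)(1+O(\mu))$. Also $G(\mu a_p)\ne0$ for small $\mu$. Hence (A-i) and (A-ii) hold, $\theta_c=-a_p>-\tp$, and the crossing is regular.

The disk condition says that $\re(1/G(j\omega_0))>1$. By \eqref{eq:Theta}, $\Theta(\omega_0/\mu)\to\infty$ as $\mu\to0$. So we may apply Proposition~\ref{prop:climb} with a fixed $\vartheta\in(h-a_p,\tp)$ and $x^\sharp=(1,0)$, and then set $r=0$.

In a Lyapunov norm for $A_G$ we have $\mu\frac d{dt}|x_\eta|\le-c|x_\eta|+C|y|$ and $|\dot y|\le C|x|$. So for a fixed large $C_0$ and small $\mu$, the cone $|x_\eta|\le C_0y$ is invariant. In this cone, $\tilde y=y-\mu c_\eta^TA_G^{-1}x_\eta$ satisfies
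\[
\tilde y=(1+O(\mu))y,\qquad\dot{\tilde y}=(a_p+\theta)y .
\]
Since $x\to0$, there is a first time $t_1$ with $\theta(t_1)=-a_p$. Until then, \eqref{eq:side} gives $-\dot\theta\le(1+\mu)y^2+x_m^2/(4\mu)$. Integrating $\frac d{dt}\tilde y^2\ge2(1-C\mu)(a_p+\theta)y^2$ yields
\[
\tilde y(t_1)^2\ge(1-C\mu)(a_p+\vartheta-\delta)^2-C\delta^2/\mu .
\]
For small $\mu$ and all sufficiently small $\delta$, we get $|e(t_1)|\ge h$ and $\theta_\infty<\vartheta$. Repeat with $\delta_k\to0$.
\end{proof}

\subsection{Phase IV: Periodic Return}
The commands in Phase III depend on the initial state. We now construct the single command of Theorem~\ref{thm:burst}(ii), under its hypotheses. The mechanism is delayed loss of stability \cite{Neishtadt}: $\theta$ passes $\theta_c$ before the unstable mode is excited. An exponential envelope lets us prove this with a convergent series.

Fix $\omega>0$ such that $\Theta(\omega)>\theta_c$ and no odd multiple of $j\omega$ is an eigenvalue of $A_{\theta_c}$. Let $\Pi$ be the spectral projection for the imaginary eigenvalues of $A_{\theta_c}$. Controllability gives $\Pi\bar b\ne0$, so we can fix $\varphi$ with
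\begin{equation}\label{eq:phase}
\Pi\re\big[(j\omega I-A_{\theta_c})^{-1}\bar b\,\ee^{j\varphi}\big]\ne0 .
\end{equation}
For $\kappa,\nu>0$ define the \emph{tone}
\begin{equation}\label{eq:tone}
r(t)=\epsilon\,\ee^{\nu t}\cos(\omega t+\varphi),\qquad t\le0,\qquad\epsilon=\sqrt{\kappa\nu}.
\end{equation}

\begin{prop}\label{prop:tone}
There are $c_1,C_1>0$ with the following property. For all small $\kappa$ and $\nu$, there exist $T_1>0$ and $\delta\in(0,\kappa]$ such that every solution that starts in $\K_\delta$ at time $-T_1$ and is driven by \eqref{eq:tone} satisfies
\begin{enumerate}[label=(\roman*)]
\item $c_1\kappa\le\theta(0)-\theta(-T_1)\le C_1\kappa$ and $|z(0)|\le C_1\epsilon$;
\item $|\Pi x(0)|\ge c_1\epsilon$ if $\theta(0)\ge\theta_c-\kappa$.
\end{enumerate}
\end{prop}
\begin{proof}
For each $\theta_0\in[-\tm,\theta_c]$, we first construct a solution on $(-\infty,0]$ that tends to $(0,\theta_0)$ as $t\to-\infty$. All estimates are uniform in $\theta_0$. With $\psi=\theta-\theta_0$,
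\[
\dot z=Fz+gr+\psi Bz,\qquad F=\operatorname{diag}(A_{\theta_0},-\beta),\quad g=(\bar b,1),\quad B=\operatorname{diag}(\bar b\bar c^T,0).
\]
By the choice of $\omega$, $(sI-F)^{-1}$ is uniformly bounded when $\re s\ge0$ and $\im s$ is an odd multiple of $\omega$. Let
\[
z_1(t)=\epsilon\re\big[((\nu+j\omega)I-F)^{-1}g\,\ee^{(\nu+j\omega)t+j\varphi}\big].
\]
We solve
\begin{equation}\label{eq:fix}
z=z_1+\mathcal G[\psi(z)Bz],
\end{equation}
where $\mathcal G$ inverts $d/dt-F$, in one of two Banach spaces. Put $\theta_1=(\theta_c-\tp)/2$, which lies in $(-\tp,\theta_c)$.

If $\theta_0\ge\theta_1$, use the real-valued series $\sum z_{ml}\ee^{(m\nu+jl\omega)t}$ over integers $m\ge1$ and odd integers $l$, with norm $\sum|z_{ml}|$. Put $\psi(z)=\int_{-\infty}^tq(z)$. The series $q(z)$ contains only terms with $m\ge2$ and $l$ even, and integration divides each term by a number of modulus at least $2\nu$. The product $\psi(z)Bz$ again contains only odd $l$. The operator $\mathcal G$ multiplies each coefficient by $((m\nu+jl\omega)I-F)^{-1}$, so it is bounded uniformly in $\nu$.

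If $\theta_0<\theta_1$, use the continuous functions with norm $\sup_{t\le0}\ee^{-\nu t}|z(t)|$. Now $F$ is uniformly Hurwitz, and $\mathcal G$ is convolution with $\ee^{Ft}$, again bounded uniformly in $\nu$. Let $\theta_0+\psi(z)$ be the solution of \eqref{eq:law} with $q=q(z)$ and $\psi(-\infty)=0$. It exists and is unique, because the right side of \eqref{eq:law} and its Lipschitz constant in $\theta$ are bounded by the integrable function $C|q|$.

In both spaces, on a ball $\|z\|\le C\epsilon$, multiplication by $\psi(z)$ has norm at most $C\epsilon^2/\nu=C\kappa$. Multiplication by $\psi(z)-\psi(z')$ has norm at most $C\epsilon\|z-z'\|/\nu$, by Gronwall's inequality in the second space. So for small $\kappa$, \eqref{eq:fix} is a contraction on such a ball, and its fixed point satisfies
\begin{equation}\label{eq:est}
|z-z_1|\le C\kappa\epsilon\,\ee^{\nu t},\qquad|\psi|\le C\kappa\,\ee^{2\nu t}.
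\end{equation}
In the first case $|\theta_0+\psi|<\tp$, so the projection is inactive. In both cases we therefore have a solution of \eqref{eq:sys}--\eqref{eq:law} with $\theta\le\tp$. By \eqref{eq:side}, \eqref{eq:est} and \eqref{eq:drift},
\[
\psi(0)\ge\int_{-\infty}^0q(z_1)\,dt-C\kappa^2
\ge\frac\kappa4\,\frac{\beta(\Theta(\omega)-\theta_0)}{(\beta^2+\omega^2)\,|P(j\omega)^{-1}-\theta_0|^2}-C\kappa(\kappa+\nu)\ge c\kappa .
\]
If $\theta(0)\ge\theta_c-2\kappa$, then $|\theta_0-\theta_c|\le C\kappa$. In that case $\Pi x(0)/\epsilon$ is within $C(\kappa+\nu)$ of the vector \eqref{eq:phase}, so $|\Pi x(0)|\ge c\epsilon$.

Now fix $\kappa$ and $\nu$. Let $d(t)$ be the distance between this solution and the one that starts from $(0,\theta_0)$ at time $-T$. Lemma~\ref{lem:U} gives $\|\ee^{Ft}\|\le C$ for $t\ge0$. Variation of constants and \eqref{eq:est} then give, while $d\le1$,
\[
d(t)\le C\ee^{-\nu T}+C\int_{-T}^t\big(\ee^{\nu\tau}+d(\tau)\big)d(\tau)\,d\tau .
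\]
While $d\le1/T$, Gronwall's inequality gives $d\le C\ee^{-\nu T+C(1+1/\nu)}$. For large $T$ this is less than $1/T$, so the bound holds up to $t=0$. Hence $d(0)\to0$ as $T\to\infty$, uniformly in $\theta_0$. Choose $c_1$ and $C_1$ with room to spare, then $T_1$ large, and then $\delta$ small. Continuous dependence on the initial state gives (i) and (ii).
\end{proof}

We also use Perron's theorem \cite[Ch.~IV]{Coppel}: if $H(t)$ is continuous and tends to $H_\infty$, then for each nonzero solution of $\dot x=H(t)x$, the limit of $t^{-1}\log|x(t)|$ exists and is the real part of an eigenvalue of $H_\infty$.

\begin{proof}[Proof of Theorem \ref{thm:burst}(ii)]
Let $\mathcal E$ be the compact set of states reached from $\K_\delta$ at the end of the tone. We claim that, for small $\kappa$ and $\nu$, each unforced solution starting in $\mathcal E$ has $\theta_\infty\le\theta_c$.

Suppose that $\theta_\infty>\theta_c$. The upward variation of $\theta$ is $O(\kappa\nu)$, so $\theta_c-\kappa\le\theta(t)\le\theta_c+C\kappa$ for all $t\ge0$. Proposition~\ref{prop:tone} then gives $|\Pi x(0)|\ge(c_1/C_1)|x(0)|>0$. Choose $\lambda>0$ such that the stable eigenvalues of $A_{\theta_c}$ have real parts below $-2\lambda$. Take a dichotomy form $R$ for $A_{\theta_c}+\lambda I$, with $R_s$ so small that $x^TRx>0$ whenever $|\Pi x|\ge(c_1/C_1)|x|>0$. These choices do not depend on $\kappa$ or $\nu$. For small $\kappa$, therefore,
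\[
x(t)^TRx(t)\ge\ee^{-2\lambda t}x(0)^TRx(0)>0 .
\]
By regularity, each eigenvalue of $A_{\theta_\infty}$ has real part either positive or below $-\lambda$. Perron's theorem now forces $|x|\to\infty$, contrary to Lemma~\ref{lem:bdd}. This proves the claim.

Fix such a $\kappa$, and take $h$ from Proposition~\ref{prop:loss} with $\Delta=c_1\kappa/2$. Given $\rho$, choose $\nu$ so small that $\epsilon\le\rho$ and $C_1\epsilon\le h$. By Proposition~\ref{prop:crit} and Lemma~\ref{lem:bdd}, there is $\delta'>0$ such that unforced solutions starting in $\K_{\delta'}$ stay in $\K_\delta$. By the claim, every unforced solution from $\mathcal E$ enters $\K_{\delta'/2}$. Continuity and compactness give a time $T_2\ge1$ by which all of them have visited $\K_{\delta'}$. All of them therefore lie in $\K_\delta$ at time $T_2$.

Let $r$ repeat, periodically, the tone of length $T_1$ followed by a pause of length $T_2$. The period map takes $\K_\delta$ into itself, so every tone raises $\theta$ by at least $c_1\kappa$. Since $\theta$ is bounded, infinitely many pauses lower it by at least $c_1\kappa/2$. By Proposition~\ref{prop:loss}, $|e|$ reaches $h$ in each of these pauses.
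\end{proof}

\section{Numerical Example}
The version of the Rohrs example studied in \cite{HMAL} has plant $2/(s+1)$, reference model $3/(s+3)$, a fixed feedforward gain of $1.5$, and
\[
G_\eta(s)=\frac{229}{s^2+30s+229}.
\]
Its projection bounds are $15$ and $16.7$. In the variables $2\theta$ and $3r$, with adaptation rate $2\gamma$, it takes the form \eqref{eq:sys}--\eqref{eq:law} with
\[
a_p=-1,\qquad\beta=3,\qquad\tp=30,\qquad\tm=33.4 .
\]
The matrix $A_\theta$ is Hurwitz exactly for $-7800/229<\theta<1$, and $7800/229\approx34.06$. So (A-i) and (A-ii) hold, and $\theta_c=1$. Three cases follow from the formulas above.

\begin{enumerate}[label=(\roman*)]
\item \emph{The original example.} By \eqref{eq:Theta2},
\[
\Theta(\omega)=-2-\frac{63\omega^2+\omega^4}{687},\qquad\bar\Theta=-2<\theta_c .
\]
The loop has finite asymptotic gain, uniformly in $\gamma$. In particular, $e\to0$ from every initial condition whenever $r\to0$.

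\item \emph{A slower reference model.} Keep the other data and reduce $\beta$. Condition \eqref{eq:test} becomes
\[
\beta>\beta_0=\frac{30}{31+2\sqrt{229}}\approx0.4897 .
\]
The three orders in Theorem~\ref{thm:gain}(iii) occur for $\beta_0<\beta\le3$, for $\beta=\beta_0$, and for $0<\beta<\beta_0$, respectively.

\item \emph{Two more fast poles.} Keep $\beta=3$ and multiply $G_\eta$ by $(1+\mu s)^{-2}$. For small $\mu>0$, the two new eigenvalues of $A_\theta$ are stable, and the other three are uniformly close to the old ones. The simple real eigenvalue still crosses zero transversally at $\theta=1$. So (A-i) and (A-ii) hold, $\theta_c=1$, and the crossing is regular. However, \eqref{eq:Theta} now gives $\Theta(\omega)\sim\mu^2\omega^6/687$ as $\omega\to\infty$, so $\bar\Theta=\infty$. Both parts of Theorem~\ref{thm:burst} apply, however small $\mu$ is.
\end{enumerate}

\section{Summary}
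Under (A-i) and (A-ii), the scalar adaptive loop with projection has finite asymptotic gain exactly when $\bar\Theta<\theta_c$. For a regular crossing, the worst asymptotic error has been determined up to constants for every command size and adaptation rate. The results concern one adapted gain and no disturbance or measurement noise. The bursts are worst-case behavior, and no claim is made about their persistence under a fixed level of noise.

\end{document}
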